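# Regular Proximal Causal Inference with Invalid Proxies: Categorical versus Continuous Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal inference adjusts for a hidden confounder through treatment-inducing and outcome-inducing confounding proxies (TCPs and OCPs). When unknown proxies of both kinds are invalid, existing methods rely on selection, medians or voting. We ask whether a *regular* estimator exists in the nonparametric model, so that ordinary Wald intervals remain correct when violations are too small to detect. We consider a binary treatment and a bounded outcome, and assume that valid OCPs have independent errors. The answer depends on the confounder.

Suppose the confounder has a known finite number of classes, the proxies are categorical, and positivity and rank conditions hold with a known margin. We construct an estimator that is asymptotically normal uniformly over the form and size of the violations, provided a bare majority of OCPs is valid. The rank condition on the TCPs holds for almost every law if a majority of them is valid and each has at least as many levels as the confounder.

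Suppose instead that the confounder is continuous and the proxies depend smoothly on it. Under a nondegeneracy condition, allowing one invalid proxy of either kind rules out every regular estimator, however many proxies there are. The failure already occurs at laws where all proxies are valid and conditionally independent. It follows from an information inequality, which also shows that weak proxies of a categorical confounder can force exponentially large variance on all regular estimators despite a valid majority.

## 1 Introduction

A comparison of treated and untreated units has a causal meaning only after their common causes have been accounted for, and some of these are usually unmeasured. Proximal causal inference (PCI; Miao et al., 2018; Tchetgen Tchetgen et al., 2024) replaces a hidden confounder $U$ by two kinds of proxies. A TCP may influence the treatment $D$ but must have no effect of its own on the outcome $Y$. An OCP may influence $Y$ but must respond neither to $D$ nor to the TCPs. Analysts often have many candidates of each kind and cannot vouch for all of them.

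Rakshit et al. (2025) showed that, in a linear model, a valid majority in each pool is enough. They select TCPs by the adaptive LASSO and take a median over OCPs. They observe that their estimator is non-regular, and they leave the nonparametric problem open. Non-regularity matters because limit theory derived for fixed violations can fail for violations of order $n^{-1/2}$, which cannot be detected reliably (Leeb and Pötscher, 2005; Guo, 2023). We ask whether it is a feature of the method or of the problem.

A small example suggests the answer. Let $U\in\{0,1\}$, and take three OCPs, at most one of them invalid. Rescale them to $\xi_1,\xi_2,\xi_3$ so that $\mathbb E(\xi_l\mid U)=U$ for the valid ones, and put
$$H=\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3-2\xi_1\xi_2\xi_3 .$$
If the first two are valid and have independent errors, then
$$\mathbb E(H\mid U,D,\xi_3)=U^2+2(U-U^2)\xi_3=U .$$
By symmetry, the same smooth function is unbiased for $U$ whichever proxy is invalid.

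For continuous $U$, the analogue would be a differentiable $F$ with $F(u,u,w)=F(u,w,u)=F(w,u,u)=u$. None exists: its three partial derivatives vanish on the diagonal, yet they must sum to one. The median satisfies these identities but is not differentiable. We show that this contrast persists for the causal effect, with unknown measurement laws and invalid proxies of both kinds.

## 2 Main Contributions and Related Works

Regular estimation with valid proxies was developed by Shi et al. (2020) for categorical confounders and by Cui et al. (2024) more generally. For uncertain proxies, Kummerfeld et al. (2024) search for valid ones in linear models, and Jung (2026) uses a nonparametric plurality vote. The majority rule was developed for invalid instruments (Kang et al., 2016; Windmeijer et al., 2019). In that setting, Guo (2023) and Mei et al. (2026) handle selection errors by enlarging the confidence interval.

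The closest work is Yu et al. (2025), which is related to the instrumental variable method of Sun et al. (2023). They obtain regular estimators with invalid TCPs, and they need neither a majority nor a categorical confounder. However, they require an OCP known to be valid, and a bridge function in which invalid TCPs interact with neither the treatment nor the OCP. We study what happens without these two restrictions.

1. **Regular PCI with a categorical confounder.** With categorical proxies, independent errors for valid OCPs, and positivity and rank conditions, Theorem 1 gives Wald intervals with uniformly correct asymptotic coverage. Proxies of both kinds may be invalid. Neither consistent selection nor a minimum violation size is needed.

2. **Impossibility with a continuous confounder.** Theorem 2 bounds the variance of regular estimators from below at laws where all proxies are valid and conditionally independent. For smooth, nondegenerate models with continuous $U$, the bound is infinite once one TCP or one OCP may be invalid (Corollary 1). Hence neither restriction of Yu et al. can simply be removed.

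3. **The cost of regularity.** At such laws with categorical variables, Theorem 3 identifies two regimes. If few proxies may be invalid relative to the information in the pool, our estimator nearly attains the variance available when $U$ is observed. If many may be invalid, every regular estimator has exponentially large variance, under a nondegeneracy condition.

Several ingredients are borrowed. Guo et al. (2026) and Egami and Shin (2026) use polynomials in single-proxy bridge functions to obtain Neyman orthogonality when all proxies are valid. Correcting errors by majority goes back to von Neumann (1956). Lemma 3 is a quantitative variant of three-view identification (Kruskal, 1977; Allman et al., 2009). Lemma 4 follows van der Vaart (1991) and Hirano and Porter (2012). Lemma 5 combines the bound of Chapman and Robbins (1951) with the Hoeffding decomposition.

## 3 Notation

We observe $n$ i.i.d. copies of $O=(Z,D,W,Y)$, where $D\in\{0,1\}$ and $|Y|\le1$. The vectors $Z$ and $W$ hold $p_z$ candidate TCPs and $p_w$ candidate OCPs, and $V=(Z,D)$. The integers $s_z$ and $s_w$ are known upper bounds on the numbers of invalid candidates. The target is $\beta=\mathbb E(Y^{(1)}-Y^{(0)})$. Measured covariates are omitted.

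We write $[k]=\{1,\dots,k\}$, $Z_A$ for a subvector, and $Z_{-j}$ for $Z$ without its $j$th entry. The Euclidean and $L_2$ norms are $\|\cdot\|$ and $\|\cdot\|_2$. Let $\mathcal G$ be the linear span of the bounded functions $g(d,u,z)$ that involve at most $s_z$ coordinates of $z$, and let $\Delta g(u,z)=g(1,u,z)-g(0,u,z)$.

## 4 Invalid TCPs and OCPs

The model $\mathcal M$ is defined by three assumptions.

1. $Y=Y^{(D)}$, $Y^{(d)}\perp D\mid U,Z$, and $0<P(D=1\mid U,Z)<1$.
2. For some unknown $A$ with $|A|\le s_z$, the function $m(d,u,z)=\mathbb E(Y\mid D=d,U=u,Z=z)$ depends on $z$ only through $z_A$.
3. For some unknown $B$ with $|B|\le s_w$, the variables $W_l$, $l\notin B$, and the vector $(V,W_B)$ are mutually independent given $U$.

Proxies outside $A$ and $B$ are called *valid*. All TCPs may depend on one another and affect $D$, and all OCPs may affect $Y$. Invalid TCPs may interact with $D$ and $U$. Invalid OCPs may depend arbitrarily on $V$ and on one another.

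Any law of $(U,O)$ with the stated positivity can be given potential outcomes satisfying Assumption 1. We therefore view $\mathcal M$ as a set of such laws, with $\beta=\mathbb E\,\Delta m(U,Z)$.

**Definition 1.** A *path* through $P=P_0$ is a curve of laws $P_h$, for real $h$ near zero, such that at $h=0$ the law of $O$ is differentiable in quadratic mean and $\beta(P_h)$ is differentiable. An estimator $T_n$ is *regular* along a family of paths if $\sqrt n\{T_n-\beta(P_{h/\sqrt n})\}$ has the same limit law under $P_{h/\sqrt n}$ for every $h$ and every path in the family.

By contiguity, an estimator is regular if its studentized error is uniformly asymptotically standard normal and its variance estimate converges in probability.

### 4.1 Identifiability with Some Invalid Proxies

Identification does not distinguish categorical from continuous confounders. For each valid pair $(j,l)$, consider the usual proximal conditions:

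- (a) If $g$ is bounded and $\mathbb E\{g(U,D,Z_{-j})\mid V\}=0$, then $g=0$ almost surely.
- (b) Some bounded $h$ solves $\mathbb E\{Y-h(W_l,D,Z_{-j})\mid V\}=0$.

For any pair, let $\beta_{jl}=\mathbb E\{h(W_l,1,Z_{-j})-h(W_l,0,Z_{-j})\}$ for some solution $h$, and let $\beta_{jl}=0$ if there is none.

**Proposition 1.** *Assume (a) and (b) for all valid pairs. If $p_z>2s_z$ and $p_w>2s_w$, then $\beta=\operatorname{median}_l\operatorname{median}_j\beta_{jl}$. If either inequality fails, these assumptions do not identify $\beta$, even when all variables are binary.*

The first part is a simple consequence of the argument of Miao et al. (2018). The rest of the paper asks whether the medians can be replaced by something smooth.

## 5 Categorical Confounder

Let $U\in[k]$ with $k\ge2$ known, and let the proxies take finitely many values. Continuous OCPs may be binned, since functions of valid OCPs are valid.

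Assume $s_w\ge1$ and $p_w>2s_w$. Merging the OCPs into $2s_w+1$ blocks preserves Assumption 3, so we take $p_w=2s_w+1$. Valid OCPs may be added to $B$, so we also take $|B|=s_w$.

### 5.1 Error-Correcting Bridge Functions

For every candidate OCP, let $\theta_l(w)\in\mathbb R^k$ have entries $P(W_l=w\mid U=u)$, and let $\theta_l^+(w)$ be their sum. Write $\theta=(\theta_1,\dots,\theta_{p_w})$. Define
$$\Gamma_l=\sum_w\frac{\theta_l(w)\theta_l(w)^\intercal}{\theta_l^+(w)},\qquad \xi_l(w)=\Gamma_l^{-1}\frac{\theta_l(w)}{\theta_l^+(w)}. \tag{1}$$
The matrix $\Gamma_l$ is positive semidefinite and doubly stochastic. It is invertible exactly when $\theta_l$ has rank $k$. In that case the entries $\xi_{lu}$ of the *single-proxy bridge* $\xi_l$ sum to one and are *unbiased*: $\mathbb E(\xi_{lu}\mid U)=1\{U=u\}$.

An invalid OCP may have singular $\Gamma_l$. The estimator therefore replaces $\Gamma_l^{-1}$ by the matrix function $\omega(\Gamma_l)$, where $\omega$ is smooth and equals $1/x$ on $[c/4,1]$. The constant $c$ is specified below.

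We combine the bridges through the majority polynomial:
$$M(x_1,\dots,x_N)=\sum_{T\subseteq[N],\,|T|>N/2}\ \prod_{l\in T}x_l\prod_{l\notin T}(1-x_l),\qquad H_u(W)=M(\xi_{1u},\dots,\xi_{p_wu}). \tag{2}$$

**Lemma 1.** *Let $T$ be a set of more than $p_w/2$ valid OCPs with unbiased bridges. Whatever bridges are used for the others,*
$$\mathbb E\{H_u(W)\mid U,V,W_{T^c}\}=1\{U=u\}.$$

### 5.2 Estimation of the Causal Effect

Fix $c\in(0,1)$. Let $\mathcal F_B(c)$ be the compact set of mass functions $f$ of $(U,V,W)$ that satisfy Assumption 3 with the set $B$, together with the following conditions.

- (C1) Every entry of $f$ is at least $c$.
- (C2) $\lambda_{\min}(\Gamma_l)\ge c$ for $l\notin B$.
- (C3) $\|\mathbb E\{g(D,U,Z)\mid V\}\|_2\ge c\|g\|_2$ for all $g\in\mathcal G$.

Let $\mathcal P_c$ consist of the laws in $\mathcal M$ with $f\in\bigcup_{|B|=s_w}\mathcal F_B(c)$ and $\operatorname{Var}(Y\mid V,W)\ge c$. None of these conditions keeps a violation away from zero. The TCP majority enters through (C3).

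**Lemma 2.** *Let $f$ be positive and $P(U=u\mid Z=z,D=d)\propto\prod_j r_{jd}(z_j,u)$, where each matrix $r_{jd}$ is positive and has rank $k$. Then (C3) holds for some $c>0$ if and only if $p_z>2s_z$. Moreover, if $p_z>2s_z$ and each TCP has at least $k$ levels, then (C3) holds for some $c>0$ at Lebesgue-almost every law of $(U,V)$.*

The product form is an additive multinomial logit for $U$, and it leaves the law of $V$ unrestricted. The estimator does not use this form. It is the proximal two-stage least squares procedure in Table 1.

| Step | Operation |
|---|---|
| **1** | Over $\lvert B\rvert=s_w$ and $f\in\mathcal F_B(c/2)$, minimize the Euclidean distance between the $(V,W)$-margin of $f$ and the empirical mass function. Call the result $(\widetilde B,\widetilde f)$. |
| **2** | Compute $\widetilde\theta$ from $\widetilde f$ for *all* OCPs, including those in $\widetilde B$. Form $H_u(W_i)$ by (2), and let $\widehat H_u(v)$ be its mean among units with $V_i=v$. |
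| **3** | Let $\widehat m$ minimize $\sum_i\{Y_i-\sum_u\widehat H_u(V_i)g(D_i,u,Z_i)\}^2$ over $g\in\mathcal G$. |
| **4** | Set $\widehat\beta=n^{-1}\sum_i\sum_u\widehat H_u(V_i)\Delta\widehat m(u,Z_i)$. |

*Table 1: Estimation with invalid TCPs and OCPs. Undefined quantities may be set arbitrarily.*

### 5.3 Theoretical Guarantee

Write $\bar f$ for the $(V,W)$-margin of $f$. Step 1 recovers the latent law even when it selects the wrong set.

**Lemma 3.** *For each $c>0$ there is a constant $C$ such that any $f\in\mathcal F_B(c)$ and $f'\in\mathcal F_{B'}(c)$ satisfy $\|f-f'\|\le C\|\bar f-\bar f'\|$, after relabelling the classes of $f'$.*

**Theorem 1.** *Fix $c$, $k$ and the numbers and levels of the proxies. Uniformly over $P\in\mathcal P_c$,*
$$\widehat\beta-\beta=\frac1n\sum_{i=1}^n\phi_P(O_i)+O_P(n^{-1}),$$
*where $\phi_P$ is uniformly bounded, with mean zero and variance $\sigma^2(P)\ge c$. With $\widehat\sigma$ as in Appendix A,*
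$$\sup_{P\in\mathcal P_c}\sup_y\left|P\{\sqrt n(\widehat\beta-\beta)/\widehat\sigma\le y\}-\Phi(y)\right|\to0,$$
*and $\widehat\beta$ is regular along all paths in $\mathcal P_c$.*

*If at least $s_w+2$ OCPs are valid and have $\lambda_{\min}(\Gamma_l)\ge c$, then*
$$\phi_P=q(V)\Big\{Y-\sum_uH_u(W)m(D,u,Z)\Big\}+\sum_uH_u(W)\Delta m(u,Z)-\beta, \tag{3}$$
*where $q$ is the solution of smallest $L_2$ norm to*
$$\mathbb E\{q(V)g(D,U,Z)\}=\mathbb E\,\Delta g(U,Z)\quad\text{for all }g\in\mathcal G. \tag{4}$$

Thus the coverage of $\widehat\beta\pm z_{\alpha/2}\widehat\sigma/\sqrt n$ tends to $1-\alpha$ uniformly. Selection errors are harmless because Step 1 can miss a member of $B$ only if that OCP is nearly valid. The majority then has a spare vote, which makes $\widehat\beta$ insensitive to $\widetilde\theta$ to first order.

Two additional OCPs guarantee a spare vote at every law.

**Proposition 2.** *Let $U\in[k]$, let the proxies take values in arbitrary spaces, and let $p_w=2s_w+3$. Suppose $q\in L_2$ solves (4). Evaluate (3) at fixed bounded functions $\widetilde q$, $\widetilde m\in\mathcal G$ and $\widetilde\xi_l$. Its mean is then at most $\|\widetilde q-q\|_2\|\widetilde m-m\|_2+C\delta^2$ in absolute value, where*
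$$\delta=\max_{l\notin B,\,u,\,u'}\left|\mathbb E(\widetilde\xi_{lu}\mid U=u')-1\{u=u'\}\right|$$
*and $C$ depends only on $k$, $p_w$ and the bounds.*

This is the second-order remainder required for cross-fitting (Chernozhukov et al., 2018) with continuous TCPs.

## 6 General Confounder

We now let $U$ and the proxies take values in arbitrary standard Borel spaces.

**Definition 2.** A law is *disconnected* if the following hold.

- The individual proxies and the pair $(D,Y)$ are mutually independent given $U$.
- The laws of $O$ given $U=u$ are mutually absolutely continuous.
- $\pi(d\mid u)=P(D=d\mid U=u)$ is bounded away from zero, and $\tau^2(d,u)=\operatorname{Var}(Y\mid D=d,U=u)\ge\tau_0^2>0$.

At such a law every proxy is valid and $m=m(d,u)$, but the analyst does not know this. If $U$ were observed, the efficiency bound of Hahn (1998) would be
$$\sigma_U^2=\mathbb E\sum_d\frac{\tau^2(d,U)}{\pi(d\mid U)}+\operatorname{Var}\Delta m(U).$$

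### 6.1 An Information Inequality

The path scores of $\mathcal M$ need not form a linear space. Regularity nevertheless constrains their linear span.

**Lemma 4.** *Suppose an estimator is regular along a family of paths with scores $g_j$ and effect derivatives $\kappa_j$. Then some mean-zero $\phi(O)\in L_2$ satisfies $\mathbb E(\phi g_j)=\kappa_j$ for all $j$, and the limit law has variance at least $\mathbb E\phi^2$.*

**Lemma 5.** *Let $Q=\bigotimes_{j\le p}Q_j$ and $Q'=\bigotimes_{j\le p}Q_j'$ be laws of $X$ with $\chi^2(Q_j'\|Q_j)\le x<\infty$. Suppose $H\in L_2(Q)$ and $\mathbb E_Q(H\mid X_T)=\mathbb E_QH$ whenever $|T|\le s$. Then*
$$(\mathbb E_{Q'}H-\mathbb E_QH)^2\le\operatorname{Var}_Q(H)\sum_{i=s+1}^p\binom pi x^i .$$

Let $\chi_z^2(u',u)$ be the largest, over $j$, of the $\chi^2$ divergences of the law of $Z_j$ given $u'$ from its law given $u$. Put
$$R_z(u',u)=\sum_{i=s_z+1}^{p_z}\binom{p_z}{i}\{\chi_z^2(u',u)\}^i,$$
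and define $\chi_w^2$ and $R_w$ likewise. Finally, let
$$b(u',u)=\pi(0\mid u)\{m(1,u')-m(1,u)\}+\pi(1\mid u)\{m(0,u')-m(0,u)\}.$$

Below, "regular at $P$" requires regularity only along those paths in $\mathcal M$ that have the form $dP_h=(1+hS)\,dP$ with $S$ bounded.

**Theorem 2.** *Every estimator regular at a disconnected law has asymptotic variance at least*
$$\sigma_U^2+4\tau_0^2\,\mathbb E\left[\operatorname*{ess\,sup}_{u'}\frac{\{\pi(1\mid u')-\pi(1\mid U)\}^2}{R_z(u',U)}\right]+4\,\mathbb E\left[\operatorname*{ess\,sup}_{u'}\frac{b(u',U)^2}{R_w(u',U)}\right], \tag{5}$$
*with $0/0=0$. If (5) is infinite, no estimator is regular at that law.*

### 6.2 Continuous Confounder

**Corollary 1.** *Consider a disconnected law under which $U$ ranges over an open Euclidean set and has a positive density there. Suppose $\pi$ and $m$ are differentiable in $u$, and that for each $u$ both $\chi_z^2(u',u)$ and $\chi_w^2(u',u)$ are $O(\|u'-u\|^2)$ as $u'\to u$. For any $p_z$ and $p_w$, no estimator is regular at this law in either of the following cases:*

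1. *$s_z\ge1$, and $\nabla\pi(1\mid U)\ne0$ with positive probability;*
2. *$s_w\ge1$, and $\pi(0\mid U)\nabla m(1,U)+\pi(1\mid U)\nabla m(0,U)\ne0$ with positive probability.*

The divergence condition holds for proxies that are smooth functions of $U$ plus Gaussian noise. Two examples show that the obstruction remains when $\beta$ is identified.

**Example 1.** Take a disconnected law with $U$ supported on $\mathbb R$ and $W_l=U+e_l$, where the errors are Gaussian and $m$ has a bounded derivative $m'$ in $u$. Adding $hD$ to one OCP invalidates it and leaves $\beta$ unchanged. Adding $hD$ to every OCP leaves all of them valid for the confounder $U+hD$. The effect is then $\mathbb E\{m(1,U+hD-h)-m(0,U+hD)\}$, with derivative
$$-\mathbb E\{\pi(0\mid U)m'(1,U)+\pi(1\mid U)m'(0,U)\}.$$
The score of this last path is the sum of the other scores, so Lemma 4 excludes regularity unless the derivative is zero. If conditions (a) and (b) of Section 4.1 hold at $h=0$, they hold along all these paths.

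**Example 2.** Take the reduced form of Rakshit et al. (2025) with one valid OCP, $s_z\ge1$, and Gaussian errors of fixed covariance:
$$\mathbb E(W\mid V)=\delta_Z^\intercal Z+\delta_DD,\qquad \mathbb E(Y\mid V)=\beta D+\alpha^\intercal Z+\gamma\,\mathbb E(W\mid V).$$
At $\alpha=0$, each $\alpha_j$ can be varied separately, and the scores satisfy $g_\gamma=\sum_j\delta_{Z,j}g_{\alpha_j}+\delta_Dg_\beta$. Lemma 4 would force $\delta_D=0$, which their assumptions exclude. Non-regularity is therefore unavoidable in their model.

The independence between valid and invalid OCPs is also essential to Theorem 1.

**Corollary 2.** *Weaken Assumption 3 by deleting $W_B$ from it, and let $s_w\ge1$. Then no estimator is regular at a disconnected law with categorical $U$, categorical proxies and $b\not\equiv0$.*

### 6.3 The Cost of Regularity

Return to categorical variables, with $p_w$ now counting the OCPs before merging. Measure the strength of the TCPs by
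$$a_z=\min_j\min_{u\ne u'}\Big[-\log\sum_z\{P(Z_j=z\mid u)P(Z_j=z\mid u')\}^{1/2}\Big],$$
and define $a_w$ likewise.

**Theorem 3.** *Let $P$ be disconnected, with categorical proxies and $k\ge2$ classes of positive probability.*

1. *Suppose $p_z>2s_z$, $p_w>2s_w$, $s_w\ge1$, and*
$$s_z+1\le\frac{p_za_z}{8\log(32k)},\qquad s_w+1\le\frac{p_wa_w}{8\log(32k)}.$$
*Merge the OCPs into $2s_w+1$ blocks whose sizes differ by at most one. Then $P\in\mathcal P_c$ for small $c$, and*
$$\sigma^2(P)\le\sigma_U^2+C\big(e^{-p_za_z/8}+e^{-p_wa_w/8}\big),$$
*where $C$ depends only on $k$ and $\min\pi$.*

2. *Fix classes $u,u'$. If $s_z+1\ge e^2p_z\chi_z^2(u',u)$, every estimator regular at $P$ has asymptotic variance at least*
$$\sigma_U^2+2\tau_0^2P(U=u)\{\pi(1\mid u')-\pi(1\mid u)\}^2e^{s_z+1}.$$
*If $s_w+1\ge e^2p_w\chi_w^2(u',u)$, the variance is at least $\sigma_U^2+2P(U=u)\,b(u',u)^2e^{s_w+1}$.*

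For binary $U$ and identically distributed proxies with bounded likelihood ratios, $a$ and $\chi^2$ have the same order. The two thresholds then agree up to a constant factor, at $s\asymp p\chi^2$.

For example, binary TCPs with sensitivity and specificity $0.55$ have $e^2\chi^2<0.3$. If treatment depends on $U$, allowing 30% of them to be invalid makes the variance of every regular estimator exponential in $p_z$.

## 7 Conclusion

The majority rule identifies the effect for categorical and continuous confounders alike, but its consequences for inference differ. Under the conditions of Theorem 1, a categorical confounder permits uniformly valid Wald intervals. Under those of Corollary 1, a continuous confounder permits no regular estimator.

The lower bounds concern regular estimators only. They do not exclude root-$n$ non-regular estimators or conservative intervals. Our estimator requires $k$ and $c$, and its first step is a nonconvex search whose finite-sample behaviour we have not studied. Sharp constants in Theorem 3, and a version of Theorem 1 for continuous TCPs with a bare OCP majority, remain open.

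## Appendix A. Asymptotic Variance of the Estimator

Let $\Psi(O)$ list the cell indicators of $(V,W)$ and the products $Y1\{V=v\}$. Write $x=\mathbb E\Psi(O)$, and let $\widehat x$ be the sample mean. Steps 2–4 define an explicit function $\widehat\beta=G(\widehat x,\widetilde\theta)$.

Parametrize the laws satisfying Assumption 3 with the set $B$ by the free entries $\vartheta$ of $f(u,v,w_B)$ and of $\theta_l$, $l\notin B$. Let $K$ and $L$ be the Jacobians of $\vartheta\mapsto\bar f$ and $\vartheta\mapsto\theta$. Put $J_B(f)=L(K^\intercal K)^{-1}K^\intercal$, with zero columns added for the coordinates of $x$ that involve $Y$. Define
$$a^\intercal=\partial_xG(x,\theta)+\partial_\theta G(x,\theta)J_B(f),\qquad \phi_P=a^\intercal\{\Psi(O)-x\}.$$
Replacing $(x,\theta,B,f)$ by $(\widehat x,\widetilde\theta,\widetilde B,\widetilde f)$ gives $\widehat a$. The estimate $\widehat\sigma^2$ is the sample variance of $\widehat a^\intercal\Psi(O_i)$.

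## Appendix B. Proofs

### B.1 Proof of Proposition 1

For a valid pair, $m-\mathbb E\{h(W_l,D,Z_{-j})\mid U,V\}$ is a bounded function of $(U,D,Z_{-j})$ with mean zero given $V$. It vanishes by (a), and by positivity it does so for both treatment values. Averaging over $(U,Z)$ gives $\beta_{jl}=\beta$. The two majorities give the median formula.

For the counterexamples, let $U\in\{1,2\}$. Let $D$ and the proxies be binary and mutually independent given $U$, each depending on $U$, with all cells positive.

*Case $p_z\le2s_z$.* Partition $[p_z]$ into sets $A_1,A_2$ of size at most $s_z$, and put
$$\nu(z,w)=P(z_{A_1}\mid U=2)\,P(z_{A_2}\mid U=1)\,P(w\mid U=1).$$
Under law $i\in\{1,2\}$, let $Y$ given $(u,z,d,w)$ be Bernoulli with mean
$$\tfrac12+\eta\,d\,1\{u=i\}\,\nu(z,w)/P(U=i,z,D=1,w),$$
for small $\eta>0$. Summing over $u$ shows that the two observed laws agree. Under law $i$, $m$ depends on $z$ only through $z_{A_i}$, and $\beta=\eta/\pi(1\mid i)$. These two values differ.

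*Case $p_w\le2s_w$.* Partition $[p_w]$ into sets $B_1,B_2$ of size at most $s_w$. Let $U'=U$ if $D=0$ and $U'=3-U$ if $D=1$. Generate $W_{B_1}$ from $U$ and $W_{B_2}$ from $U'$, with independent errors. Generate $Y$ from $(D,U)$ with $m(0,\cdot)$ constant. Assumptions 1–3 hold with either $U$ or $U'$ as the confounder. The two effects differ by
$$\{P(U=1,D=0)-P(U=2,D=0)\}\{m(1,2)-m(1,1)\},$$
which can be made nonzero.

In both cases (a) and (b) hold because the relevant $2\times2$ conditional probability matrices are invertible. ∎

### B.2 Proof of Lemma 1

The polynomial $M$ is affine in each argument. By conditional independence, taking the conditional mean replaces each $\xi_{lu}$, $l\in T$, by $x=1\{U=u\}$. The resulting polynomial equals $x$ whenever its remaining arguments are binary, because $T$ is a majority. Being affine in each of them, it equals $x$ identically. ∎

### B.3 Proof of Lemma 2

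Fix $d$ and let $r_u(z)=\prod_jr_{jd}(z_j,u)$. Then $\mathbb E(g\mid Z,D=d)=0$ means $\sum_ur_u(z)g(d,u,z)=0$ for all $z$.

Extend the $k$ columns of each $r_{jd}$ to a basis of the functions of $z_j$, and form the tensor product basis. As $g$ varies, $r_u\,g(d,u,\cdot)$ ranges over the span of the basis vectors whose index differs from $(u,\dots,u)$ in at most $s_z$ places. These index sets are disjoint for distinct $u$ exactly when $p_z>2s_z$. This proves the first claim.

For a general positive law, (C3) holds for some $c$ exactly when a matrix with entries linear in $f(u,v)$ has full column rank. By the first claim, one of its maximal minors is a polynomial that does not vanish identically on the simplex. Its zero set is null. ∎

### B.4 Proof of Lemma 3

Let $\delta=\|\bar f-\bar f'\|$, which we may assume is small. Write $\mathbb E,\mathbb E'$ for means under $f,f'$. Since $p_w=2s_w+1$, there is an index $l\notin B\cup B'$.

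- If $B\ne B'$, choose $j\in B'\setminus B$, and let $X$ be an OCP with index in $B\setminus B'$.
- If $B=B'$, choose $j\notin B\cup\{l\}$, and let $X=V$.

Under both laws, $W_l$, $W_j$ and $X$ are mutually independent given $U$. Let $\xi,\zeta$ be the bridges (1) of $W_l,W_j$ under $f$, and let $\zeta'$ be that of $X$ under $f'$. They exist by (C2), or by (C3) when $X=V$. They are uniformly bounded by compactness.

Put $N_{ut}=\mathbb E'(\xi_u\mid U=t)$ and $N^*_{ut}=\mathbb E'(\zeta_u\mid U=t)$. The columns of both matrices sum to one. For $u\ne u'$ we have $\mathbb E(\xi_u\zeta_{u'}\zeta_t')=0$, whereas the same mean under $f'$ is $f'(U=t)N_{ut}N^*_{u't}$. Hence
$$N_{ut}N^*_{u't}=O(\delta)\qquad(u\ne u'). \tag{6}$$

Column $t$ of $N^*$ has an entry of modulus at least $1/k$, say in row $\rho(t)$. By (6) and the column sums, $N_{ut}=1\{u=\rho(t)\}+O(\delta)$. The map $\rho$ is onto, because
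$$c\le f(U=u)=\mathbb E\xi_u=\sum_tN_{ut}f'(U=t)+O(\delta).$$
After relabelling, $N=I+O(\delta)$, and then (6) gives $N^*=I+O(\delta)$.

For any cell indicator $\gamma$ of $(V,W_{-l})$, validity of $W_l$ under both laws gives
$$f(U=u,\gamma=1)=\mathbb E(\xi_u\gamma)=\mathbb E'(\xi_u\gamma)+O(\delta)=f'(U=u,\gamma=1)+O(\delta).$$
The same calculation with $\zeta_u1\{W_l=w\}$ gives $\theta_l=\theta_l'+O(\delta)$. Each law is the product of its $(U,V,W_{-l})$-margin and its conditional law of $W_l$ given $U$. The claim follows. ∎

### B.5 Proof of Theorem 1

Fix $P\in\mathcal P_c$ with $f\in\mathcal F_B(c)$, and let $\epsilon=\|\widehat x-x\|$. All $O(\cdot)$ bounds below are deterministic and uniform over $\mathcal P_c$, for $\epsilon$ below a fixed threshold.

*Expansion.* Lemma 1 gives $\mathbb E(H_u\mid V)=P(U=u\mid V)$. Also $\mathbb E(Y\mid V)=\sum_uP(U=u\mid V)m(D,u,Z)$ with $m\in\mathcal G$. By (C3), the population version of Step 3 has the unique solution $m$, so $G(x,\theta)=\beta$. By (C1), (C3) and compactness, $G$ has bounded first and second derivatives in a neighbourhood of $(x,\theta)$ of fixed radius.

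Since $f$ is feasible in Step 1, the margin of $\widetilde f$ is within $2\epsilon$ of $\bar f$. The procedure is invariant to class labels, so by Lemma 3 we may take $\widetilde f=f+O(\epsilon)$. Therefore
$$\widehat\beta-\beta=\partial_xG\,(\widehat x-x)+\partial_\theta G\,(\widetilde\theta-\theta)+O(\epsilon^2). \tag{7}$$

*Case $\widetilde B=B$.* Apply Lemma 3, with constant $c/4$, to two nearby values of $\vartheta$. The relabelling must be the identity, since the classes are distinct by (C2). As $\vartheta$ is a Lipschitz function of $f$, the smallest singular value of $K$ is bounded below on $\mathcal F_B(c/2)$. In particular, $J_B$ is smooth and bounded there.

The fit $\widetilde f$ is near $\mathcal F_B(c)$, so it is an interior minimizer. Expanding its first-order condition gives
$$\widetilde\theta-\theta=J_B(f)(\widehat x-x)+O(\epsilon^2).$$

*Case $\widetilde B\ne B$.* The function $G$ depends on $\theta$ only through
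$$F_{uv}(\bar f,\theta)=\sum_w\bar f(v,w)H_u(w;\theta).$$
Suppose a law has $s_w+2$ valid OCPs with unbiased bridges. Changing any one $\theta_l$ leaves $s_w+1$ of them intact, so by Lemma 1 it leaves $F$ unchanged. Thus $\partial_\theta F=0$ at such a law.

Choose $j\in B\setminus\widetilde B$ and put $f^\circ(u,v,w)=f(u,v,w_{-j})f(w_j\mid u)$. The map $f\mapsto f^\circ$ is Lipschitz and fixes $\widetilde f$, so $f^\circ=f+O(\epsilon)$. The law $f^\circ$ has the same $\theta$ as $f$. Under it, the $s_w+2$ OCPs in $B^c\cup\{j\}$ are valid. Their bridges are unbiased, since $\lambda_{\min}(\Gamma_j)\ge c/2-O(\epsilon)\ge c/4$.

Hence $\partial_\theta F(\bar f^\circ,\theta)=0$. As $F$ is linear in its first argument, $\partial_\theta G(x,\theta)=O(\epsilon)$. Both $\partial_\theta G\,(\widetilde\theta-\theta)$ and $\partial_\theta G\,J_B(f)(\widehat x-x)$ are therefore $O(\epsilon^2)$.

*Uniform normality.* In both cases, (7) and the bounds above give
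$$\widehat\beta-\beta=a^\intercal(\widehat x-x)+O(\epsilon^2),\qquad \widehat a=a+O(\epsilon).$$
Since $\mathbb E\epsilon^2=O(1/n)$, this proves the expansion and the uniform consistency of $\widehat\sigma^2$.

The function $\phi_P$ has the form $q(V)Y+r(V,W)$. Replacing $Y$ by $Y+\eta D$ adds $\eta$ to $G(x,\theta)$, so $\mathbb E(qD)=1$. It follows that $\mathbb Eq^2\ge1$ and $\sigma^2(P)\ge\mathbb E\{q^2\operatorname{Var}(Y\mid V,W)\}\ge c$. The Berry–Esseen theorem gives uniform normality.

*Regularity.* For a second law $P'\in\mathcal P_c$, apply the deterministic argument with $\widehat x=x(P')$ and $\widetilde f=f'$. It shows that $a$ does not depend on the choice of $B$ and is continuous in $x$. So $\sigma^2(P_h)\to\sigma^2(P)$ along every path in $\mathcal P_c$, and uniform normality implies regularity.

*Formula (3).* Here $\partial_\theta G=0$, so we may hold $\theta$ at its true value. By (C3), there is a unique $g^*\in\mathcal G$ such that $q=\mathbb E(g^*\mid V)$ solves (4). Any other solution differs from $q$ by a function orthogonal to every $\mathbb E(g\mid V)$, so $q$ has the smallest norm.

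Put $\widehat q=\sum_u\widehat H_u\,g^*(D,u,Z)$. By the normal equations of Step 3, $\widehat\beta-\beta$ is exactly the sample mean of (3) evaluated at $(\widehat q,\widehat m)$. We have $(\widehat q,\widehat m)=(q,m)+O(\epsilon)$. The population mean of (3) has zero derivative in $q$ by Lemma 1, and zero derivative in $m$ by (4). Replacing $(\widehat q,\widehat m)$ by $(q,m)$ thus changes the sample mean by $O(\epsilon^2)$. ∎

### B.6 Proof of Proposition 2

Given $(U,V,W_B)$, the mean of $\widetilde H_u-1\{U=u\}$ is a polynomial in the biases of the valid bridges, with bounded coefficients. At least $s_w+3$ OCPs are valid, so by Lemma 1 this polynomial vanishes whenever at most one bias is nonzero. It is therefore $O(\delta^2)$. Up to this error, the mean of (3) is
$$\mathbb E\{\widetilde q(m-\widetilde m)\}+\mathbb E\,\Delta(\widetilde m-m)=\mathbb E\{(\widetilde q-q)(m-\widetilde m)\},$$
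by (4). Apply the Cauchy–Schwarz inequality. ∎

### B.7 Proof of Lemma 4

Take finitely many paths. Along a subsequence, $\sqrt n(T_n-\beta)$ and the normalized score sums converge jointly under $P$ to $(X,(N_j))$. The $N_j$ are centred Gaussian variables with the covariances of the $g_j$. Let $\lambda(t)=\mathbb Ee^{itX}$, which does not depend on the chosen paths.

Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorems 7.2 and 6.6), together with regularity, give
$$\mathbb E\big[e^{itX}\exp(hN_j-h^2\|g_j\|_2^2/2)\big]=e^{ith\kappa_j}\lambda(t).$$
Differentiating at $h=0$ yields $\mathbb E(e^{itX}N_j)=it\kappa_j\lambda(t)$. For $g=\sum_jc_jg_j$ and $\kappa=\sum_jc_j\kappa_j$, the Cauchy–Schwarz inequality then gives
$$|t\kappa\lambda(t)|\le\{1-|\lambda(t)|^2\}^{1/2}\|g\|_2 .$$

Choose $t\ne0$ with $\lambda(t)\ne0$. Then $g\mapsto\kappa$ is a well-defined bounded linear functional on the span of all the scores. Let $\phi$ be its Riesz representer in the closed span. Since $1-|\lambda(t)|^2\le t^2\operatorname{Var}X$, letting $t\to0$ gives $\mathbb E\phi^2\le\operatorname{Var}X$. ∎

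### B.8 Proof of Lemma 5

Let $\ell_j=dQ_j'/dQ_j-1$ and $\ell_T=\prod_{j\in T}\ell_j$, so that $dQ'/dQ=\sum_T\ell_T$. The $\ell_T$ are orthogonal under $Q$, with $\|\ell_T\|_2^2\le x^{|T|}$. By assumption, $H-\mathbb E_QH$ is orthogonal to $\ell_T$ when $|T|\le s$. Hence
$$\mathbb E_{Q'}H-\mathbb E_QH=\mathbb E_Q\Big\{(H-\mathbb E_QH)\sum_{|T|>s}\ell_T\Big\}.$$
Apply the Cauchy–Schwarz inequality. ∎

### B.9 Proof of Theorem 2

Write $\varepsilon=Y-m(D,U)$ and $q^*(U,D)=(2D-1)/\pi(D\mid U)$. Two families of bounded mean-zero functions $S$ give paths $(1+hS)\,dP$ in $\mathcal M$.

- (I) $S=S(U,V,W_B)$ with $|B|\le s_w$. The function $m$ is unchanged, and Assumption 3 holds with $B$. The effect derivative is $\mathbb E\{\Delta m(U)S\}$.
- (II) $\mathbb E(S\mid U,V,W)=0$ and $\mathbb E(SY\mid U,V)=\gamma(D,U,Z_A)$ with $|A|\le s_z$. The law of $(U,V,W)$ is unchanged, and $m$ becomes $m+h\gamma$. The effect derivative is $\mathbb E\Delta\gamma=\mathbb E(q^*\gamma)$.

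The observed score is $\mathbb E(S\mid O)$. If a regular estimator exists, Lemma 4 gives $\phi(O)\in L_2$ such that $\mathbb E(\phi S)$ equals the effect derivative for all these $S$.

*The form of $\phi$.* Put $Q(U,V)=\mathbb E(\phi\varepsilon\mid U,V)/\tau^2$, which is in $L_2$. Let $S_0$ be bounded with $\mathbb E(S_0\mid U,V,W)=0$. Then $S_0-\varepsilon\,\mathbb E(S_0Y\mid U,V)/\tau^2$ is of type (II) with $\gamma=0$. This gives $\mathbb E\{(\phi-QY)S_0\}=0$, so $\phi-QY$ is a function of $(U,V,W)$.

Fix a value $u_0$ for which this holds conditionally on $U=u_0$. By mutual absolute continuity,
$$\phi=q(V)Y+r(V,W)\quad\text{almost surely},\qquad q=Q(u_0,\cdot).$$
Since $\operatorname{Var}(Y\mid U,V,W)>0$, we also have $Q(U,V)=q(V)$. Thus $q$ and $r$ are in $L_2$.

Now take $S=\varepsilon\gamma/\tau^2$ in (II), and then an arbitrary $S$ in (I). For all $|A|\le s_z$ and $|B|\le s_w$ we obtain
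$$\mathbb E(q\mid U,D,Z_A)=q^*(U,D), \tag{8}$$
$$\mathbb E(r\mid U,V,W_B)=\Delta m(U)-\beta-q(V)m(D,U). \tag{9}$$
The terms $q\varepsilon$ and $qm+r$ are orthogonal, so (8) and (9) give
$$\mathbb E\phi^2=\sigma_U^2+\mathbb E\{\tau^2\operatorname{Var}(q\mid U,D)\}+\mathbb E\operatorname{Var}(r\mid U,V). \tag{10}$$

Fix $u,u'$ outside the null set on which (8) or (9) fails, and write $\pi_d=\pi(d\mid u)$. A bound below is trivial if its denominator is infinite.

*The TCP term.* By (8), Lemma 5 applies to $q(\cdot,d)$ with the laws of $Z$ given $u$ and $u'$. Using $1/\pi_0+1/\pi_1\ge4$,
$$\sum_d\pi_d\operatorname{Var}(q\mid u,d)\ge\frac{\sum_d\pi_d\{1/\pi(d\mid u')-1/\pi_d\}^2}{R_z(u',u)}\ge\frac{4\{\pi(1\mid u')-\pi_1\}^2}{R_z(u',u)}.$$

*The OCP term.* Put $\mu_d=m(d,u')-m(d,u)$. The laws of $V$ given $u$ and $u'$ have the same null sets. So by (9), Lemma 5 applies to $r(z,d,\cdot)$ for almost every $(z,d)$:
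$$\operatorname{Var}(r\mid u,z,d)\ge\{\mu_1-\mu_0-q(z,d)\mu_d\}^2/R_w(u',u).$$
By (8), the expression in braces has conditional mean $-b/\pi_1$ given $(U,D)=(u,1)$, and $b/\pi_0$ given $(u,0)$, where $b=b(u',u)$. Jensen's inequality gives
$$\mathbb E\{\operatorname{Var}(r\mid U,V)\mid U=u\}\ge4b(u',u)^2/R_w(u',u). \tag{11}$$

Take essential suprema over $u'$ and substitute into (10). This shows that $\mathbb E\phi^2$, which is finite, is at least (5). Both claims follow from Lemma 4. ∎

### B.10 Proofs of Corollaries 1 and 2

For Corollary 1, the relevant denominator in (5) is $O(\|u'-u\|^4)$, because its sum has no term of order below two. At a point where the stated gradient is nonzero, the numerator is at least a constant times $\|u'-u\|^2$ on a small open cone with vertex $u$. The essential supremum is infinite at every such point, so (5) is infinite.

For Corollary 2, the larger model also contains the paths with $S=S(U,V,W)$ and $\mathbb E(S\mid U,V,W_{-l})=0$. These leave $\beta$ unchanged. Hence $\mathbb E(\phi\mid U,V,W)=qm+r$ does not depend on $W_l$. This holds for every $l$, so $\operatorname{Var}(r\mid U,V)=0$. That contradicts (11), since $R_w$ is finite and $b\not\equiv0$. ∎

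### B.11 Proof of Theorem 3

*Part 1.* Consider either pool, with parameters $(p,s,a)$, split into $2s+1$ nearly equal blocks. Each block has at least $p/\{4(s+1)\}$ members. The Hellinger affinity between its laws under two classes is therefore at most
$$\rho=\exp[-pa/\{4(s+1)\}]\le(32k)^{-2}.$$
The off-diagonal entries of its matrix $\Gamma$ are at most $\rho/2$, since $xy/(x+y)\le\sqrt{xy}/2$. So $I-\Gamma$ has operator norm at most $k\rho\le1/2$.

From (1), $\sum_{u'}\mathbb E(\xi\xi^\intercal\mid U=u')=\Gamma^{-1}$. Hence
$$\operatorname{Var}(\xi_u\mid U)\le(\Gamma^{-1})_{uu}-1\le2k\rho .$$

Expand $M$ about the point whose coordinates all equal $1\{U=u\}$. Each coefficient of degree $i$ is a signed sum of $2^i$ binary values, and it vanishes for $1\le i\le s$. The terms are orthogonal given $U$, so
$$\operatorname{Var}(H_u\mid U)\le\sum_{i>s}\binom{2s+1}{i}(8k\rho)^i\le(32k\rho)^{s+1}\le e^{-pa/8}. \tag{12}$$

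Every block has rank $k$. Lemma 2, applied to the TCP blocks, gives (C3), since a function of $s_z$ TCPs involves at most $s_z$ blocks. Thus $P\in\mathcal P_c$ for small $c$, after deleting levels of probability zero. All OCP blocks are valid, so (3) applies. Its components satisfy (8) and (9), so $\sigma^2(P)$ is given by (10).

Let $H_u^Z$ be the function (2) built from the TCP blocks. By the argument of Lemma 1, $q^\circ=\sum_uq^*(u,D)H_u^Z$ satisfies (8), and hence (4). The minimality of $q$ and (12) give
$$\mathbb E\operatorname{Var}(q\mid U,D)\le\mathbb E\operatorname{Var}(q^\circ\mid U,D)\le(k/\min\pi)^2e^{-p_za_z/8}.$$
In particular, $\mathbb Eq^2$ is bounded in terms of $k$ and $\min\pi$. Finally, $r=\sum_uH_u\{\Delta m(u)-q\,m(D,u)\}-\beta$, so
$$\mathbb E\operatorname{Var}(r\mid U,V)\le k^2\,\mathbb E(2+|q|)^2\,e^{-p_wa_w/8}.$$
Substitute these bounds into (10), using $\tau^2\le1$.

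*Part 2.* If $s+1\ge e^2p\chi^2$, then
$$\sum_{i>s}\binom pi(\chi^2)^i\le\sum_{i>s}(ep\chi^2/i)^i\le\sum_{i>s}e^{-i}\le2e^{-(s+1)}.$$
Keep only the pair $(u',u)$ in (5). ∎
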